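# Convergence Without Generalization: Unlearnable Problems Whose Minimal Training Error Has Bias $n^{-2/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stability analyses of nonconvex learning use curvature to compare the population risk of an algorithm with the minimal training error. Any such bound forces the minimal training error to be a nearly unbiased estimate of the optimal risk. We ask whether this necessary condition can replace curvature, for bounded losses on countable sample spaces. We construct an infinite-dimensional convex least-squares problem whose bias is at most $n^{-2/3+o(1)}$, uniformly over all distributions, and which no algorithm can learn. Finite-dimensional versions have the same bias bound and defeat any prescribed sample size. The exponent $2/3$ is optimal for label prediction. If the loss separates conflicting labels by a fixed margin, then a bias of $o(n^{-2/3})$ makes the labels of all zero-risk distributions learnable. For arbitrary bounded losses, we prove that a bias of $O(1/n)$ implies learnability. The exponents from $2/3$ up to $1$ remain open for such losses.**

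***Index Terms*—Learning theory, lower bound, algorithmic stability, learnability**

## I. Introduction

A learning algorithm sees the empirical risk $F_S$ of a sample $S$, but is judged by the population risk $F$. Algorithmic stability is a standard way to relate the two [2], [3]. For nonconvex objectives, stability is usually derived from curvature, such as the Polyak–Łojasiewicz (PL) or strict saddle condition [4]–[6].

Lei, Wang and Yuan [1] recently weakened these conditions to curvature quantities evaluated at a single point. Their population risk bounds (Theorems IV.8, IV.11, IV.12 and V.1 there) compare the output $A(S)$ with the minimal training error $\hat F_S$. If $F^*$ is the optimal risk, the quantity they control is

$$\mathbb E[F(A(S))-\hat F_S]=\big(\mathbb E[F(A(S))]-F^*\big)+\big(F^*-\mathbb E[\hat F_S]\big).\tag{I.1}$$

Both terms are nonnegative. The first is the excess risk. The second is the *bias* of the minimal training error, and it does not involve the algorithm. With sufficient curvature and accurate optimization, their bounds make both terms $O(1/n)$.

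Eq. (I.1) limits how far the hypotheses of such a theorem can be weakened, because every hypothesis must at least imply a small bias. It is natural to ask whether a small bias is already enough. It says that, whatever the distribution, no model fits a typical sample much better than the best model fits the population. In binary classification with the zero-one loss, this rules out fitting random labels and hence implies learnability.

We show that in general the answer depends on the rate at which the bias vanishes. All results concern losses in $[0,1]$ on countable sample spaces.

- We construct a convex, smooth and Lipschitz linear model with bias $O(n^{-\alpha})$ for every $\alpha<2/3$, on which every algorithm has worst-case excess risk at least $1/5$. The model is infinite-dimensional. For each $N$, a finite-dimensional version with the same bias bound defeats all sample sizes up to $N$.
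- The loss in this example separates conflicting labels, and even the labels of zero-risk distributions cannot be predicted. We prove that every example with these two properties has bias $\Omega(n^{-2/3})$.
- For arbitrary losses, we prove that a bias of at most $C/n$ for all $n$ implies learnability, with a sample complexity depending only on $C$ and the accuracy. We obtain no explicit rate.

Section II discusses earlier work and Section III fixes the setting. Section IV states the results, and Section V applies them to stability bounds and risk estimation. Section VI contains the proofs, and Section VII lists open questions.

## II. Related Work

### A. Training Error and Learnability

Shalev-Shwartz et al. [3] proved that $\hat F_S$ converges to $F^*$, uniformly over distributions, in every learnable problem. Our example refutes the converse. Vapnik's key theorem [7] obtains one-sided uniform convergence from a stronger hypothesis, in which the minimal training error converges on every superlevel set of the risk. Estimating an optimal value is known to be cheaper than learning in several specific models [8], [9]. The lower bounds in [10], [11] show that empirical risk minimization can fail on convex problems, but other algorithms learn those problems.

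A set-theoretic separation is implicit in the work of Ben-David et al. [12]. Their problem has $\hat F_S=F^*=0$ for all finitely supported distributions, and is unlearnable on domains of cardinality at least $\aleph_\omega$. All of its countable restrictions are learnable at a common rate, so it gives no separation in our setting.

### B. Sources of the Techniques

Brukhim et al. [13] used complexes of Januszkiewicz and Świątkowski to construct an unlearnable class of Natarajan dimension one. We borrow this source of unlearnability, in the stronger form provided by [14]. Our contribution is the choice of loss and the bound on its bias. That bound combines localization [15] with a count of maximal cliques. The count sharpens Farber's quadratic bound for graphs without induced four-cycles [16] when longer induced cycles are also excluded.

The exponent $2/3$ is familiar from isotonic regression [17]. To obtain it for every separating loss, we adapt the averaging argument of Brunel and Sucheston [18]. Ramsey's theorem was applied to threshold structures in private learning by Alon et al. [19]. Our label predictor is a randomized form of the one-inclusion strategy [20].

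## III. Background

A *problem* consists of a parameter set $\mathcal W$, a finite or countable sample space $\mathcal Z$, and a loss $f:\mathcal W\times\mathcal Z\to[0,1]$. Let $S=(z_1,\dots,z_n)$ be drawn independently from a distribution $\rho$, and let $\rho_S$ be its empirical distribution. We write

$$F(\mathbf w)=\mathbb E_{z\sim\rho}[f(\mathbf w;z)],\qquad F_S(\mathbf w)=\frac1n\sum_{i=1}^nf(\mathbf w;z_i).$$

For a finite measure $\xi$ on $\mathcal Z$, define

$$\Phi(\xi)=\inf_{\mathbf w\in\mathcal W}\sum_z\xi(z)f(\mathbf w;z).$$

Then $F^*=\Phi(\rho)$ and $\hat F_S=\Phi(\rho_S)$. The function $\Phi$ is concave and positively homogeneous, hence superadditive. It is also $1$-Lipschitz in the $\ell_1$ norm.

**Definition III.1** (Bias and learnability). The *bias* of a problem is

$$b_n=\sup_\rho\big(F^*-\mathbb E[\hat F_S]\big).$$

The problem is *learnable* if some possibly randomized algorithm $A$ satisfies $\sup_\rho(\mathbb E[F(A(S))]-F^*)\to0$.

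**Definition III.2** (Separation). Let $\mathcal Z=\mathcal X\times\mathcal Y$ and $\gamma\in(0,1]$. The loss is *$\gamma$-separating* if

$$f(\mathbf w;(x,y))+f(\mathbf w;(x,y'))\ge\gamma\quad\text{for all }\mathbf w,\ x\text{ and }y\ne y'.$$

A *predictor* is a possibly randomized rule that maps $S$ and an input to a label. Its *error* is the probability of mislabeling a fresh example, with the probability also taken over $S$.

A *hole* in a graph is an induced cycle of length at least four. We use the following published result.

**Lemma III.3** ([14, Section 19]). *For all integers $m\ge2$ and $k\ge4$, there are a finite graph, a proper coloring of it with $m$ colors, and a nonempty family $\mathcal F$ of $m$-cliques such that:*

1. *the graph has no hole of length at most $k$;*
2. *for every $K\in\mathcal F$ and $v\in K$, another member of $\mathcal F$ contains $K\setminus\{v\}$.*

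In the terminology of [14], take a $(k+2)$-systolic $m$-simplex of finite groups, with trivial group on the simplex and groups of order two on its codimension-one faces. The graph is the $1$-skeleton of a vertex link in its development, colored by vertex type.

## IV. Main Results

### A. An Unlearnable Problem with Small Bias

For a graph $G$ with vertex set $\mathcal Z$, define its *clique problem* by

$$\mathcal W=\operatorname{conv}\{\mathbf 1_K:K\text{ is a finite clique of }G\},\qquad f(\mathbf w;z)=\ell(w_z),\qquad \ell(s)=\frac{(2-s)^2-1}{3}.\tag{IV.1}$$

Up to an affine normalization, this is least squares for a linear model with unit feature vectors. On $\mathcal W$, the loss is convex, $\frac43$-Lipschitz and $\frac23$-smooth, with values in $[0,1]$.

**Theorem IV.1.** *There are clique problems $\mathcal P_N$, for $N\in\mathbb N\cup\{\infty\}$, with $\frac56$-separating losses and the following properties. The sample space is finite when $N<\infty$.*

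1. *For every $\alpha<2/3$ there is $C_\alpha$, independent of $N$, such that $b_n\le C_\alpha n^{-\alpha}$ for all $n\ge1$.*
2. *Let $n\le N$ be finite. For every algorithm $A$, some distribution with $F^*=0$ has $\mathbb E[F(A(S))]\ge1/5$. For every predictor, some distribution with $F^*=0$ gives error at least $1/4$.*

**Remark IV.2** (Scope). The bias bound covers all distributions, including noisy ones. The lower bound allows unlimited computation. Both the dimension and the diameter of $\mathcal W$ grow with $N$, so the theorem is consistent with the learnability of convex Lipschitz problems on bounded domains.

### B. Rates That Force Learnability

The next theorem shows that the exponent in Theorem IV.1 cannot be increased. Its hypothesis concerns just one sample size.

**Theorem IV.3.** *Let the loss be $\gamma$-separating. Suppose that, for some $n_0\ge10^5/\gamma^2$,*

$$b_{n_0}\le\frac{\gamma^{5/3}}{3000}\,n_0^{-2/3}.\tag{IV.2}$$

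*Then there is a predictor whose error is at most $T/(n+1)$ for all $n$ and all distributions with $F^*=0$. The number $T$ depends only on $n_0$ and $\gamma$.*

**Remark IV.4** (Sharpness). Applied to $\mathcal P_\infty$, the theorem gives $b_n=\Omega(n^{-2/3})$. The bias of $\mathcal P_\infty$ is therefore $n^{-2/3+o(1)}$. Among separating losses, $2/3$ is the critical exponent for predicting the labels of zero-risk distributions.

Our last theorem needs neither labels nor zero risk, and its algorithm returns an element of $\mathcal W$.

**Theorem IV.5.** *For every $C\ge1$ there is a sequence $r_C(n)\to0$ with the following property. Every problem with $b_m\le C/m$ for all $m$ admits a randomized algorithm $A$ such that*

$$\mathbb E[F(A(S))]-F^*\le r_C(n)\qquad\text{for all }n\text{ and }\rho.$$

**Remark IV.6** (Comparison with curvature conditions). The results in [1], [5] give explicit rates for specified algorithms. Theorem IV.5 gives neither, but it assumes no differentiability, curvature or bound on the dimension. A distribution-free $O(1/n)$ bound on the second term of Eq. (I.1) suffices to make the first term vanish for some algorithm.

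## V. Applications

### A. Stability Bounds for Linear Models

Consider $\mathcal P_N$ with $n\le N<\infty$. Since $\hat F_S=0$ whenever $F^*=0$, every algorithm has a distribution on which

$$\mathbb E[F(A(S))-F_S(A(S))]+\mathbb E[F_S(A(S))-\hat F_S]\ge\frac15.$$

An on-average stability parameter bounds the first term [3]. For every symmetric empirical risk minimizer, the parameter $\epsilon_A$ in [1, Eq. (IV.4)] is thus at least $1/5$ in the worst case. More generally, convexity, smoothness, Lipschitz continuity and $b_n\le C_\alpha n^{-\alpha}$ with $\alpha<2/3$ cannot together give a vanishing bound on Eq. (I.1), for any algorithm.

### B. Estimating the Optimal Risk

Replacing one example changes $\hat F_S$ by at most $1/n$, so its variance is at most $1/(4n)$. In $\mathcal P_\infty$ we obtain

$$\sup_\rho\mathbb E|\hat F_S-F^*|\le\frac{1+o(1)}{2\sqrt n}.$$

The minimal training error therefore estimates the optimal risk at the parametric rate, although no algorithm approaches that risk uniformly over distributions.

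## VI. Proofs of the Main Results

### A. Proof of Theorem IV.1

We first count maximal cliques, and then convert the count into a bias bound.

**Lemma VI.1.** *Let $t\ge1$ be an integer. A graph on $q\ge1$ vertices with no hole of length at most $4t+4$ has at most $3q^{1+1/t}$ maximal cliques.*

*Proof.* Let $G$ be the graph, with $q\ge2$, and let $N[v]$ be the closed neighborhood of $v$. Call a maximal clique $K\ni v$ *loose at $v$* if $K\setminus\{v\}$ is not maximal in $G-v$. The map $K\mapsto K\setminus\{v\}$ sends all other maximal cliques injectively to maximal cliques of $G-v$. By induction on $q$, it suffices to find a vertex with at most $2+q^{1/t}$ loose cliques.

Suppose every vertex has at least $d\ge3$ loose cliques. For $K$ loose at $v$, choose a *partner*: a vertex outside $K$ that is adjacent to all of $K\setminus\{v\}$. By maximality of $K$, the partner lies outside $N[v]$.

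The partners of distinct loose cliques $K,K'$ at $v$ are at distance greater than $4t$ in $G-N[v]$. To see this, choose distinct nonadjacent vertices $a\in K$ and $a'\in K'$. If the partners were within distance $4t$, then $a$ and $a'$ would be joined by a path of length at most $4t+2$ with interior outside $N[v]$. A shortest such path, together with $v$, would be a forbidden hole.

For $u\notin N[v]$, let $B_s(u,v)$ be the ball of radius $2s$ about $u$ in $G-N[v]$. We claim that

$$|B_s(u,v)|\ge(d-2)^s\qquad(0\le s\le t).$$

This is clear for $s=0$. For $s\ge1$, take loose cliques $K_1,\dots,K_d$ at $u$, with partners $u_1,\dots,u_d$. The balls $B_{s-1}(u_j,u)$ are disjoint. We discard two kinds of indices.

- Discard $j$ if $B_{s-1}(u_j,u)$ meets $N[v]$. Then $u_j$ is within distance $2s-1$ of $v$ in $G-N[u]$, which can hold for at most one $j$.
- Discard $j$ if $K_j\setminus\{u\}\subseteq N[v]$. Two such indices would give two nonadjacent common neighbors of $u$ and $v$, and hence a hole of length four.

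For each remaining $j$, some common neighbor of $u$ and $u_j$ lies outside $N[v]$. Hence $B_{s-1}(u_j,u)\subseteq B_s(u,v)$, which proves the claim. Taking $s=t$ gives $d\le2+q^{1/t}$. ∎

**Lemma VI.2.** *Let $\tau\in(0,1]$. Suppose that, for every $q\ge1$, each $q$-vertex induced subgraph of $G$ has at most $\kappa q^{1+\tau}$ maximal cliques. Then its clique problem satisfies*

$$b_n\lesssim n^{-(2-\tau)/3}\log^3(2n).$$

*Here and in the proof, the implied constants depend only on $\kappa$.*

*Proof.* **Step 1: Halving the sample.** Fix $\rho$, and let $E_m$ be the expected minimal training error for $m$ examples. By concavity, $E_m$ is nondecreasing. Since $\mathcal Z$ is countable, $\mathbb E\|\rho_S-\rho\|_1\to0$, and so $E_m\to F^*$.

Take a sample of size $\nu=2m$ and independent uniform signs $\sigma_i$. Put $\rho_\sigma=\nu^{-1}\sum_i(1+\sigma_i)\delta_{z_i}$. If $M$ counts the positive signs, then

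$$\mathbb E\Phi(\rho_\sigma)=\mathbb E[(M/m)E_M]=\mathbb E[E_{M'}],\qquad M'\sim1+\operatorname{Bin}(2m-1,\tfrac12).$$

Since $M'\le2m$ and $\Pr(M'\le m)=1/2$, it follows that

$$E_{2m}-E_m\le2\,\mathbb E[\Phi(\rho_S)-\Phi(\rho_\sigma)].\tag{VI.1}$$

We bound the right side for fixed $S$.

**Step 2: Approximating the cliques.** Equip $\mathbb R^\nu$ with the inner product $\langle u,u'\rangle=\nu^{-1}\sum_iu_iu_i'$ and its norm. Let $\mathcal A$ consist of the vectors $(\mathbf 1\{z_i\in K\})_i$, where $K$ is a maximal clique of the subgraph induced by $S$. We also view these vectors as subsets of $[\nu]$. Note that $|\mathcal A|\le\kappa\nu^2$.

Since $\ell$ is decreasing, both minima in Eq. (VI.1) can be taken over $\operatorname{conv}\mathcal A$. Let $u^*$ minimize $R(u)=\nu^{-1}\sum_i\ell(u_i)$ on this set, and define

$$r=2\cdot\mathbf 1-u^*\in[1,2]^\nu,\qquad s(u)=\langle r,u^*-u\rangle.$$

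Optimality gives $s\ge0$ on $\operatorname{conv}\mathcal A$. Expanding the square gives

$$3\big(R(u)-R(u^*)\big)=2s(u)+\|u-u^*\|^2.\tag{VI.2}$$

Set $\varepsilon=\nu^{-1/3}$. By random sampling and a union bound, some nonempty set $I$ of $O(\varepsilon^{-1}\log\nu)$ indices meets every difference $a\setminus a'$, with $a,a'\in\mathcal A$, that has more than $\varepsilon\nu$ elements. Extend each maximal clique on $\{z_i:i\in I\}$ to a member of $\mathcal A$. This gives a family $\mathcal A_0$ with

$$D:=|\mathcal A_0|+1\lesssim\nu^{(1+\tau)/3}\log^2\nu.$$

For each $a\in\mathcal A$, choose $\bar a\in\mathcal A_0$ containing $a\cap I$. Then $|a\setminus\bar a|\le\varepsilon\nu$. Moreover,

$$s(a)\ge s(a)-s(\bar a)=\langle r,\bar a-a\rangle\ge|\bar a\setminus a|/\nu-2\varepsilon.$$

Consequently,

$$\|a-\bar a\|^2\le s(a)+3\varepsilon.\tag{VI.3}$$

**Step 3: Localization.**Let $\Pi$ be the orthogonal projection onto the span of $\mathcal A_0\cup\{u^*\}$, and put

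$$\Xi=\max_{a\in\mathcal A}\frac{|\langle\sigma,(\mathrm{Id}-\Pi)(a-\bar a)\rangle|}{\sqrt{s(a)+3\varepsilon}}.$$

We have $\mathbb E\|\Pi\sigma\|^2\le D/\nu$. By Eq. (VI.3), the sub-Gaussian maximal inequality gives $\mathbb E\Xi^2\lesssim(\log\nu)/\nu$. Write $u$ as a convex combination of $\mathcal A$. Since $s$ is affine and the square root is concave,

$$|\langle\sigma,u-u^*\rangle|\le\|\Pi\sigma\|\,\|u-u^*\|+\Xi\sqrt{s(u)+3\varepsilon}.$$

Let $U(u)=\nu^{-1}\sum_i\sigma_i(\ell(u_i^*)-\ell(u_i))$. Let $Z_\delta$ be the supremum of $|U(u)|$ over $u\in\operatorname{conv}\mathcal A$ with $R(u)-R(u^*)\le\delta$. The contraction inequality [21, Theorem 4.12] states that coordinatewise $1$-Lipschitz maps fixing zero increase the expected squared supremum of a Rademacher process by a factor of at most four. Together with Eq. (VI.2), it yields

$$\mathbb EZ_\delta^2\lesssim\frac{\delta D+(\delta+\varepsilon)\log\nu}{\nu}.$$

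Let $\delta_j=2^j\nu^{-2/3}$ for $j\ge0$, stopping at the first value that is at least one. Using $(Z-\delta/2)_+\le Z^2/(2\delta)$, we obtain

$$\begin{aligned}\Phi(\rho_S)-\mathbb E_\sigma\Phi(\rho_\sigma)&=\mathbb E\sup_u\big[U(u)-R(u)+R(u^*)\big]\\&\le\delta_0+\sum_j\mathbb E(Z_{\delta_j}-\delta_j/2)_+\\&\lesssim\delta_0+\frac{(D+\log\nu)\log\nu}{\nu}+\frac{\varepsilon\log\nu}{\nu\delta_0}\\&\lesssim\nu^{-(2-\tau)/3}\log^3\nu.\end{aligned}$$

Summing Eq. (VI.1) over $m=n,2n,4n,\dots$ finishes the proof. ∎

*Proof of Theorem IV.1.* For finite $N$, take the graph $G_N$ and family $\mathcal F_N$ from Lemma III.3, with $2N$ colors and $k=4N+4$. Let $G_\infty$ be the disjoint union of these graphs, with disjoint color sets.

In each case, let $\mathcal X$ be the set of colors, and let $\mathcal Y$ be just large enough to enumerate every color class. Identify the vertices of color $x$ with distinct pairs $(x,y)$, and add the unused pairs as isolated vertices. Let $\mathcal P_N$ be the resulting clique problem.

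A clique contains at most one vertex of each color, so $\sum_yw_{(x,y)}\le1$ on $\mathcal W$. Since $\ell$ is convex and decreasing, the loss is separating with $\gamma=2\ell(1/2)=5/6$.

Fix $t$. In any induced subgraph, the vertices from $G_1,\dots,G_{t-1}$ contribute a bounded number of maximal cliques, and Lemma VI.1 applies to the rest. Thus Lemma VI.2 holds with $\tau=1/t$ and a constant $\kappa$ depending only on $t$. This proves part 1.

For part 2, it suffices to use distributions on a finite $G_N$ with $N\ge n$. Draw $K$ uniformly from $\mathcal F_N$, and let $\rho$ be uniform on $K$. The model $\mathbf 1_K$ has zero risk. The inputs are uniform on the $2N$ colors and independent of $K$. Hence the test input $x$ is absent from the sample with probability at least $1/2$.

On this event, condition on all inputs, on the learner's randomness, and on the vertices of $K$ whose colors differ from $x$. The output is now fixed, whereas the test label is uniform on at least two candidates. A predictor errs with conditional probability at least $1/2$. A model in $\mathcal W$ has conditional expected loss at least $\ell(1/2)=5/12$. The average error and average risk are therefore at least $1/4$ and $5/24>1/5$, respectively. ∎

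### B. Proof of Theorem IV.3

Call a finite set of examples *interpolable* if $\Phi$ vanishes on its counting measure. Then $\Phi$ vanishes on every measure supported in that set. A *ladder of length $T$* is a sequence $(x_i,y_i,y_i')_{i\le T}$ with $y_i\ne y_i'$ such that, for every $0\le s\le T$, the set

$$\{(x_i,y_i'):i\le s\}\cup\{(x_i,y_i):i>s\}$$

is interpolable.

**Lemma VI.3.** *Under the hypotheses of Theorem IV.3, the lengths of ladders are bounded by a number $T(n_0,\gamma)$.*

*Proof.* Write $n=n_0$, and let $\beta$ be the right side of Eq. (IV.2). Suppose there are $\gamma$-separating problems with $b_n\le\beta$ and arbitrarily long ladders.

**Step 1: A limit that depends only on order.** Any $m$ ladder indices, taken in increasing order, define a function of $q=(q_1,\dots,q_m)\in(\mathbb R_+^2)^m$. Namely, evaluate $\Phi$ with the two coordinates of $q_j$ as the weights of $(x_i,y_i)$ and $(x_i,y_i')$, where $i$ is the $j$th chosen index.

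These functions lie in a compact set for the uniform norm on the unit simplex. By Ramsey's theorem, every sufficiently long ladder contains $r$ indices such that, for each $m\le r$, the functions of all their $m$-subsets agree to within $1/r$. Let $r\to\infty$ along a diagonal subsequence. We obtain a function $\Psi$ on finite sequences with the following properties.

- (a) It is concave, homogeneous and $1$-Lipschitz, and inserting zero entries does not change it.
- (b) If $q$ has mass one and $\hat q$ is the empirical distribution of $n$ draws from $q$, then $\Psi(q)-\mathbb E\Psi(\hat q)\le\beta$.
- (c) It vanishes if, for some $s$, the first coordinate of $q_i$ is zero for $i\le s$ and the second is zero for $i>s$.
- (d) Its value on the single entry $(1/2,1/2)$ is at least $\gamma/2$.

**Step 2: Merging adjacent entries.** Let $q^{[r]}$ be obtained by replacing each $q_i$ with $r$ consecutive copies of $q_i/r$. For a nondecreasing index map $\pi$, define $(\pi_*q)_i=\sum_{\pi(j)=i}q_j$.

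Suppose $q$ has length $m\le r$. Place $q_j$ at position $(\pi(j)-1)r+j+V$, where $V$ is uniform on $\{0,\dots,r-m\}$. These positions increase with $j$, so the value of $\Psi$ is unchanged. The mean of this random sequence is within $2m\|q\|_1/r$ of $(\pi_*q)^{[r]}$. Jensen's inequality gives

$$\Psi(q)\le\liminf_{r\to\infty}\Psi\big((\pi_*q)^{[r]}\big).$$

Apply this with $q^{[r']}$ in place of $q$, and let $r'\to\infty$. It follows that $\widetilde\Psi(q)=\lim_r\Psi(q^{[r]})$ exists and satisfies

$$\Psi(q)\le\widetilde\Psi(q)\le\widetilde\Psi(\pi_*q).\tag{VI.4}$$

The function $\widetilde\Psi$ inherits (a)–(d). For (b), sample from $q^{[r]}$, condition on the counts for the original entries, and apply Jensen's inequality.

**Step 3: A distribution with large bias.** Set $\theta=\gamma/16$ and $k=\lceil8(n/\theta)^{1/3}\rceil$. For $-k\le i\le k$, let

$$q_i=\frac1\Sigma\big((i/k)_++\theta,\ (-i/k)_++\theta\big),\qquad\Sigma=k+1+2\theta(2k+1)\in[k,2k].$$

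This sequence has mass one, and $\sum_iq_i=(1/2,1/2)$. The terms containing $\theta$ have total mass at most $4\theta$. By (a) and (c), $\widetilde\Psi(q)\le\gamma/4$.

Let $g=(g_i)$ be a supergradient of $\widetilde\Psi$ at $q$. Homogeneity gives $\widetilde\Psi(q')\le\sum_iq_i'\cdot g_i$ for all $q'$, with equality at $q$. By Eq. (VI.4), every nondecreasing map $\pi$ of $\{-k,\dots,k\}$ into itself satisfies

$$\widetilde\Psi(q')\le\sum_iq_i'\cdot g_{\pi(i)}.\tag{VI.5}$$

Put $\Delta_i=g_{i+1}-g_i$ for $i<k$. By (d),

$$\frac\gamma2\le\sum_iq_i\cdot g_0\le\widetilde\Psi(q)+\sum_i\|\Delta_i\|_\infty.$$

Hence $\sum_i\|\Delta_i\|_\infty\ge\gamma/4$.

Use Eq. (VI.5) at $q'=q$, first moving only $i$ to $i+1$, and then moving only $i+1$ to $i$. This gives $q_i\cdot\Delta_i\ge0\ge q_{i+1}\cdot\Delta_i$. Therefore

$$0\le q_i\cdot\Delta_i\le(q_i-q_{i+1})\cdot\Delta_i\le\|\Delta_i\|_\infty/k^2.\tag{VI.6}$$

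Now let $X_i=\hat q_i\cdot\Delta_i$. Set $\pi(i)=i+1$ if $i<k$ and $X_i<0$, and $\pi(i)=i$ otherwise. This map is always nondecreasing. Eq. (VI.5) and (b) imply

$$\beta\ge\sum_i\mathbb E(-X_i)_+\ge\sum_i\Big(\tfrac12\mathbb E|X_i-\mathbb EX_i|-\mathbb EX_i\Big).\tag{VI.7}$$

If $\Delta_i\ne0$, then $X_i/\|\Delta_i\|_\infty$ is an average of $n$ independent copies of a variable in $[-1,1]$. That variable has absolute value one with probability at least $\theta/(2k)$, and is zero with probability at least $1/2$. The centered sum $H$ of these copies thus has variance

$$v^2\ge n\theta/(4k)\ge1,$$

where we used $k\le9(n/\theta)^{1/3}$ and $n\ge10^5/\gamma^2$. Also $\mathbb EH^4\le3v^4+4v^2\le7v^4$. Hölder's inequality gives $\mathbb E|H|\ge v/\sqrt7$, and so

$$\tfrac12\mathbb E|X_i-\mathbb EX_i|\ge\frac{\|\Delta_i\|_\infty}{4\sqrt7}\sqrt{\frac\theta{kn}}\ge\frac{2\|\Delta_i\|_\infty}{k^2}.$$

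Eqs. (VI.6) and (VI.7) now give

$$\beta\ge\frac\gamma{4k^2}\ge\frac{\gamma^{5/3}}{2100}\,n^{-2/3},$$

which contradicts the definition of $\beta$. ∎

*Proof of Theorem IV.3.* Fix inputs $x_1,\dots,x_{n+1}$, and consider their interpolable labelings. A strategy guesses each label from the other $n$ labels. We show that some strategy makes at most $T$ expected mistakes on every such labeling.

Draw a labeling from any finitely supported prior. For $i=1,\dots,n+1$ in turn, resample its $i$th label conditionally on all the other current labels. Every intermediate labeling has the prior distribution, and is therefore interpolable. The coordinates that change form a ladder, so there are at most $T$ of them. Their expected number equals the expected number of mistakes made by guessing each label from its conditional distribution.

The minimax theorem now gives the required strategy on every finite set of labelings. Represent guesses by sub-probability vectors on $\mathcal Y$, counting missing mass as a mistake. The strategies then form a compact set in the product topology, and each labeling imposes a closed constraint. Hence one strategy works for all interpolable labelings. Missing mass can be assigned arbitrarily.

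Given $S$ and a test input, insert that input at a uniformly random position and use the corresponding strategy. If $F^*=0$, all $n+1$ examples are interpolable almost surely. The resulting sequence is independent of the chosen position, so the error is at most $T/(n+1)$. ∎

### C. Proof of Theorem IV.5

A bias of $C/n$ bounds a weighted sum of second derivatives of $\Phi$. If learning fails, we can add contributions to this sum at many separate scales until the bound is exceeded.

**Lemma VI.4.** *Suppose $b_m\le C/m$ for all $m$. Let $\Xi$ be the sum of the points of a Poisson process, of finite intensity, on the probability measures over $\mathcal Z$. For every finite measure $\zeta$ and $\lambda>0$,*

$$\Phi(\zeta+\lambda\mathbb E\Xi)-\mathbb E\Phi(\zeta+\lambda\Xi)\le C\lambda.$$

*Proof.* Replace each point by one draw from it, and add an independent Poisson process of intensity $\zeta/\lambda$. The result $\eta$ is a Poisson process on $\mathcal Z$. Conditioning on its number of points gives $\mathbb E\Phi(\eta)\ge\Phi(\mathbb E\eta)-C$. Since $\mathbb E[\lambda\eta\mid\Xi]=\zeta+\lambda\Xi$, Jensen's inequality finishes the proof. ∎

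Let $B$ be the empirical distribution of $M$ draws from $\rho$, and let $a\ge0$. Coupling these draws with a sample of Poisson size with mean $M$ gives

$$0\le\Phi(\zeta+a\rho)-\mathbb E\Phi(\zeta+aB)\le a\big(C/M+1/\sqrt M\big).\tag{VI.8}$$

*Proof of Theorem IV.5.* **Step 1: Reduction to a prior.** Let $\mathcal K$ be the closed convex hull of the loss vectors in the compact space $[0,1]^{\mathcal Z}$. Rules $\mathcal Z^n\to\mathcal K$ form a compact convex set, on which expected risk is continuous and affine. By the minimax theorem, their optimal worst-case excess risk is

$$\sup\big(\mathbb E\Phi(\bar\rho_n)-\mathbb E\Phi(\rho)\big),\qquad\bar\rho_n=\mathbb E[\rho\mid z_1,\dots,z_n].\tag{VI.9}$$

The supremum is over finitely supported priors on $\rho$.

Such a rule can be implemented at an extra cost of $2/n$. Enumerate $\mathcal Z$, and choose a finite mixture of models that matches the prescribed loss vector to within $1/n$, up to the largest index in $S$. A test point has a larger index with probability at most $1/(n+1)$.

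It remains to show that Eq. (VI.9) tends to zero uniformly over our problems. Suppose not. Then, for some $\varepsilon\in(0,1)$ and arbitrarily large $n$, there are a problem and a prior with

$$\mathbb E\Phi(\bar\rho_m)\ge v+2\varepsilon\quad(0\le m\le n),\qquad v=\mathbb E\Phi(\rho).$$

Here the cases $m<n$ follow from $m=n$ by concavity. Fix

$$K=\lceil C/\varepsilon\rceil,\qquad\Gamma=12C/\varepsilon,\qquad h=\frac\varepsilon{10}e^{-\Gamma(K+1)},\qquad J=\lceil\varepsilon/h\rceil.$$

**Step 2: A finite-dimensional limit.** Take $J$ consecutive blocks of $M=\lfloor n/J\rfloor$ examples, with empirical distributions $B_1,\dots,B_J$. Given the first $j-1$ blocks, draw $K$ copies from the conditional law of block $j$, independently of each other and of everything else. Let $R_j$ be the average of their empirical distributions. For $(a,c)\in\mathbb R_+^{2J}$, define

$$\Lambda_n(a,c)=\mathbb E\Phi\Big(\sum_j(a_jB_j+c_jR_j)\Big)-v\sum_j(a_j+c_j).$$

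These functions are concave, homogeneous and $1$-Lipschitz. A subsequence converges locally uniformly to a function $\Lambda$ with the same properties.

Let $e_j,e_j'$ be the unit vectors for $a_j,c_j$. We call these two coordinates *level $j$*, and put $u_j=(e_j+Ke_j')/(K+1)$. The limit has two further properties.

**(P1)** We have $\Lambda(e_j)=0$. If $x$ is supported on levels at most $j<J$, then $\Lambda(x+se_{j+1})=\Lambda(x+se_j)$ for $s\ge0$.

Indeed, condition on $\rho$, the first $j-1$ blocks and $R_1,\dots,R_j$. The remaining blocks are independent samples from $\rho$. By Eq. (VI.8), both $B_j$ and $B_{j+1}$ may be replaced by $\rho$ in the limit.

**(P2)** We have $\Lambda(u_j)\ge\varepsilon$. If $x$ is supported on levels below $j$, then for scalars $a,c\ge0$,

$$\Lambda(x+ae_j+ce_j')\le\Lambda(x+(a+c)u_j).$$

Given the earlier blocks and their copies, block $j$ and its $K$ copies are independent and identically distributed. Averaging over their permutations proves the displayed inequality. Choosing one random example from each gives $K+1$ independent draws from $\bar\rho_{(j-1)M}$. Jensen's inequality then gives $\Lambda(u_j)\ge2\varepsilon-C/(K+1)\ge\varepsilon$.

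**Step 3: An upper bound on second differences.** Let $T_1,\dots,T_J$ be independent with density $(1-|t|)_+$. For numbers $s_i>0$ and $\delta_i\ge2h$, set

$$X_0=0,\qquad X_j=\sum_{i\le j}s_i\big(e_i+(\delta_i+hT_i)e_i'\big).$$

Let $X_{j,i}$ be $X_j$ with $T_i$ replaced by zero. Define $\Theta_0=0$ and

$$\Theta_j=\sum_{i\le j}\frac{\delta_i-h}{s_ih^2}\,\mathbb E\big[2\Lambda(X_{j,i})-\Lambda(X_{j,i}+s_ihe_i')-\Lambda(X_{j,i}-s_ihe_i')\big].$$

We claim that

$$\Theta_j\le2C.\tag{VI.10}$$

For $p\in\mathbb R_+^j$, let

$$H(p)=\mathbb E\Lambda\Big(\sum_{i\le j}\big[s_ie_i+(p_i+s_ih(1+T_i))e_i'\big]\Big).$$

This is a Lipschitz function convolved with triangular densities. It is therefore twice continuously differentiable, with bounded second derivatives. The second derivative of a triangular average is a second difference. At $p_i=s_i(\delta_i-h)$, this gives $\Theta_j=-\sum_ip_i\partial_i^2H(p)$.

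Let $P$ have independent Poisson coordinates with means $p_i/\lambda$. Apply Lemma VI.4 conditionally on all blocks, copies and $T_i$, and pass to the limit in $n$. We obtain $H(p)-\mathbb EH(\lambda P)\le C\lambda$. By Taylor's formula, the left side is $\lambda\Theta_j/2+o(\lambda)$ as $\lambda\to0$. This proves Eq. (VI.10).

**Step 4: Exceeding the upper bound.** Let $m_0=0$. For $j\ge1$, let $m_j$ be the expected right derivative of $\Lambda$ at $X_j$ in direction $e_j$. Superadditivity and (P1) give $m_j\ge0$. We show that, whenever $m_{j-1}\le\varepsilon/2$, one can choose $\delta_j,s_j$ so that

$$\Theta_j-\Theta_{j-1}>\frac\Gamma3(m_j-m_{j-1}+h).\tag{VI.11}$$

Keep the earlier choices fixed, and define

$$g_s(a,c)=s^{-1}\mathbb E\big[\Lambda(X_{j-1}+s(ae_j+ce_j'))-\Lambda(X_{j-1})\big].$$

As $s\downarrow0$, these concave functions converge to a concave, homogeneous and $1$-Lipschitz function $g$. Put $\varphi(c)=g(1,c)$. By (P1), $\varphi(0)=m_{j-1}$. Except at countably many $c>0$,

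$$\partial_ag(1,c)=\varphi(c)-c\varphi'(c)=:I(c).$$

Thus $I(c)$ is the intercept of the tangent to $\varphi$ at $c$. It is nondecreasing, satisfies $dI=-c\,d\varphi'$, and lies between $m_{j-1}$ and $m_{j-1}+2c$.

By (P2), the line $(1+c)g(1,K)/(K+1)$ supports $\varphi$ at $K$. Its intercept is at least $\Lambda(u_j)\ge\varepsilon$, by superadditivity. Hence $I(c)\ge\varepsilon$ for $c>K$.

Consider the positive, continuously differentiable function

$$y(\delta)=\mathbb EI(\delta+hT_j)-m_{j-1}+h,\qquad2h\le\delta\le K+1.$$

We have $y(2h)\le5h$ and $y(K+1)\ge\varepsilon/2=5he^{\Gamma(K+1)}$. The mean value theorem for $\log y$ gives a point $\delta$ with $y'(\delta)>\Gamma y(\delta)$. Put

$$\kappa=h^{-2}\big[2\varphi(\delta)-\varphi(\delta+h)-\varphi(\delta-h)\big].$$

The identity $dI=-c\,d\varphi'$ gives $y'(\delta)\le(\delta+h)\kappa\le3(\delta-h)\kappa$. Consequently, $(\delta-h)\kappa>\Gamma y(\delta)/3$.

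Choose $\delta_j=\delta$, and let $s_j\downarrow0$. The first $j-1$ terms of $\Theta_j$ converge to $\Theta_{j-1}$, and its last term converges to $(\delta-h)\kappa$. One-sided derivatives of concave functions converge wherever the limit is differentiable. Bounded convergence therefore gives $m_j-m_{j-1}+h\to y(\delta)$. Eq. (VI.11) follows for sufficiently small $s_j$.

Continue until $m_j>\varepsilon/2$ or $j=J$. In either case, summing Eq. (VI.11) yields

$$\Theta_j>\frac\Gamma3(m_j+jh)\ge\frac{\Gamma\varepsilon}6=2C.$$

This contradicts Eq. (VI.10). ∎

## VII. Conclusion

A small bias of the minimal training error is necessary for population risk bounds of the form in [1], but it is not sufficient. Even a convex least-squares problem can have bias $n^{-2/3+o(1)}$ and be unlearnable. This exponent is optimal for predicting the labels of zero-risk distributions under separating losses. At the rate $1/n$, the bias alone forces learnability for every bounded loss on a countable sample space.

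We leave three questions open. For arbitrary bounded losses, we locate the critical exponent only within $[2/3,1]$. For separating losses, we do not know whether a bias of $O(n^{-2/3})$ with a large constant suffices for label prediction. Finally, our positive results use Ramsey and compactness arguments, so the best sample complexities in Theorems IV.3 and IV.5 are unknown.
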